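# A Short Analysis of the Ellipsoid Algorithm with Parallel Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Liao–Todd iteration bound for the parallel-cut ellipsoid algorithm, applied in exact arithmetic to two-sided linear inequalities in $n\ge2$ variables. Each step adds a product of two affine functions to the quadratic defining the ellipsoid. Replacing this product by a tangent bounds the new volume without finding the new center or updating an inverse. The canonical and noncanonical cases are treated together. When the feasible region is either empty or contains a ball of known radius, we obtain half the original bound on the number of steps. A small refinement shows that an exact line search multiplies the volume by at most $\exp(-\frac1{2n})$.

**Key words.** Ellipsoid algorithm, parallel cuts, iteration bound, linear inequalities.

## 1 Introduction

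The problem considered here is to find a point of
$$P=\{x\in R^n: l\le A^Tx\le u\} \tag{1}$$
or to decide that there is none. The $n\times m$ matrix $A$ has rank $n\ge 2$ and nonzero columns $a_1,\dots,a_m$, and $l<u$. Arithmetic is exact.

In [1] Burrell and Todd enclose $P$ by choosing weights $d>0$ and forming
$$q(x):=\sum_{i=1}^m d_i(a_i^Tx-l_i)(a_i^Tx-u_i),\qquad E:=\{x:q(x)\le0\}. \tag{2}$$
No summand is positive on $P$, so $P\subseteq E$. The matrix $M:=A\,\mathrm{diag}(d)A^T$ is positive definite. If $x_c$ minimizes $q$ and $f:=-\min q$, then
$$q(x)=(x-x_c)^TM(x-x_c)-f. \tag{3}$$
Thus $E$ is an ellipsoid centered at $x_c$ when $f>0$, and has at most one point otherwise.

In [6] Liao and Todd give an algorithm that changes one weight, and possibly one bound, at each step. Their main result, Theorem 3.3 of the report, assumes that $P$ is empty or contains a ball $\mathcal B$ of known radius. It bounds the number of steps by $12n\ln(\mathrm{vol}\,E_0/\mathrm{vol}\,\mathcal B)$, where $E_0$ is the first ellipsoid. The proof computes the new center by the Sherman–Morrison formula and expands the change in $f$ from it. It then applies the rank-one determinant formula and a second-order estimate of the logarithm. Wide slabs are handled by passing to a system with $m+1$ constraints and back. For a line search they obtain the volume factor $\exp(-\frac1{2(n+1)})$ from Todd's theorem on minimum-volume ellipsoids [9].

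Several ingredients of our proof are known. Regarding a step as the addition of a quadratic goes back to [9] and [1]. Lamperski, Freund and Todd [5, Remark 6.2] also merge the added quadratic with an existing term; see Todd [10] for further developments. Mapping the ellipsoid to the unit ball is standard, and Saxena [8] gives an elementary account for central cuts.

The closest short analyses we know are those of Rodomanov and Nesterov [7, Lemmas 3.2 and 3.4] and Dadush, Végh and Zambelli [2, Section 6.3.2], which concern other versions of the method. The first finds the exact minimum of the new quadratic through a rank-one inverse identity. The second matches the new quadratic with the classical update formulae. The simplification offered here is to leave the new center and the exact minimum uncomputed. A tangent estimate suffices, and the depth of the cut disappears from it at once.

Section 2 states the algorithm of [6] with its two cases written as one. Section 3 proves the iteration bound, with $6n$ in place of $12n$, and Section 4 treats the line search. Neither proof uses a result from the papers above.

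## 2 The Algorithm

By (3), when $f>0$,
$$\mathrm{vol}\,E=\kappa_n(fh)^{n/2},\qquad h:=(\det M)^{-1/n}, \tag{4}$$
where $\kappa_n$ is the volume of the unit ball. Multiplying $d$ by a positive number does not change $E$, so we may keep $f=1$.

**Algorithm 2.1** (Liao and Todd)

- Initialization. Take any $d=d^0>0$, and put $\theta=\frac1{2n}$.

- Repeat the following.

  If $x_c\in P$, return $x_c$. Otherwise, if $f\le0$, report that $P$ is empty. If neither holds, scale $d$ to make $f=1$, pick a constraint $j$ violated by $x_c$, and set
  $$\gamma:=a_j^TM^{-1}a_j,\qquad \lambda:=\theta/\gamma,\qquad w:=\min\{u_j-l_j,\sqrt\gamma\},$$
  $$(l_0,u_0):=\begin{cases}(l_j,\ l_j+w)&\text{if }a_j^Tx_c<l_j,\\ (u_j-w,\ u_j)&\text{if }a_j^Tx_c>u_j.\end{cases}$$
  Replace $d_j,l_j,u_j$ by
  $$d_j^+:=d_j+\lambda,\qquad l_j^+:=\frac{d_jl_j+\lambda l_0}{d_j+\lambda},\qquad u_j^+:=\frac{d_ju_j+\lambda u_0}{d_j+\lambda}.$$

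□

A *step* is one such replacement, and "+" marks quantities after the step and before rescaling. If $u_j-l_j\le\sqrt\gamma$, neither bound moves; this is the canonical case $\beta\le\frac14$ of [6]. Otherwise the bound farther from $a_j^Tx_c$ moves exactly as in case (ii) there. The iterates are therefore those of Algorithm 2.1 in [6].

The substitution $(a_j,l_j,u_j)\to(-a_j,-u_j,-l_j)$ preserves $q$ and exchanges the two kinds of violation. We may thus assume from now on that $a_j^Tx_c<l_j$, so that $l_0=l_j^+=l_j$. Two observations hold for every $\theta>0$.

First, *a step does not change $P$*. A point $x\in P$ lies in $E$, so the Cauchy–Schwarz inequality gives $a_j^Tx\le a_j^Tx_c+\sqrt\gamma<l_j+\sqrt\gamma$. Since also $a_j^Tx\le u_j$, we get $a_j^Tx\le u_0$. As $l_j<u_0\le u_j^+\le u_j$, the new upper bound neither removes nor admits a point. In particular, every set $E$ generated contains $P$.

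Second, *a step adds one product to $q$*:
$$q^+(x)=q(x)+\lambda(a_j^Tx-l_j)(a_j^Tx-l_j-w). \tag{5}$$
Indeed, the old $j$-th summand, the new one and the added product all have the factor $a_j^Tx-l_j$. The remaining factors satisfy $d_j^+(a_j^Tx-u_j^+)=d_j(a_j^Tx-u_j)+\lambda(a_j^Tx-u_0)$ by the definition of $u_j^+$.

## 3 Complexity Analysis

The analysis rests on one estimate.

**Lemma 3.1** *For a step with any $\theta>0$ we have $f^+\le1+\theta^2/4$. If $f^+>0$, then*
$$\left(\frac{\mathrm{vol}\,E^+}{\mathrm{vol}\,E}\right)^2=\frac{(f^+)^n}{1+\theta}. \tag{6}$$

**Proof.** Let $y=UM^{1/2}(x-x_c)$, where $U$ is an orthogonal matrix taking $M^{-1/2}a_j$ to $(\sqrt\gamma,0,\dots,0)^T$. This change of variables preserves ratios of volumes. It makes $E$ the unit ball and gives $a_j^T(x-x_c)=\sqrt\gamma\,y_1$. Hence (5) reads
$$q^+=\|y\|^2-1+\theta(y_1-p)(y_1-p-\omega), \tag{7}$$
where $p:=(l_j-a_j^Tx_c)/\sqrt\gamma>0$ and $\omega:=w/\sqrt\gamma\in(0,1]$.

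The product in (7) lies above its tangent at $y_1=p$, which is $-\omega(y_1-p)\ge-\omega y_1$. Therefore
$$q^+\ \ge\ y_1^2-\theta\omega y_1-1\ \ge\ -1-\theta^2/4,$$
which is the bound on $f^+=-\min q^+$.

The quadratic part of (7) is $(1+\theta)y_1^2+y_2^2+\dots+y_n^2$. So $E^+$ has one semi-axis $\sqrt{f^+/(1+\theta)}$ and $n-1$ semi-axes $\sqrt{f^+}$, which gives (6). □

Now put $\theta=\frac1{2n}$, and apply $1+t\le\exp t$ with $t=\theta^2/4$ and with $t=-\theta/(1+\theta)$. Since $2n+1\le\frac52n$,
$$\left(\frac{\mathrm{vol}\,E^+}{\mathrm{vol}\,E}\right)^2\le\exp\left(\frac1{16n}-\frac1{2n+1}\right)\le\exp\left(-\frac{27}{80n}\right)<\exp\left(-\frac1{3n}\right). \tag{8}$$

Suppose that $P$ contains a ball $\mathcal B$. Then so does every $E$ generated, and $f$ stays positive. After $k$ steps, (8) gives
$$\mathrm{vol}\,\mathcal B\le\exp\left(-\frac k{6n}\right)\mathrm{vol}\,E_0.$$
This bounds $k$, and the algorithm can stop only by returning a point of $P$. We have proved the following.

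**Theorem 3.2** *Let $\rho>0$ be given such that $P$ is empty or contains a ball $\mathcal B$ of radius $\rho$. Let $E_0,f_0,h_0$ correspond to $d^0$, with $f_0>0$, and put*
$$K:=6n\ln\frac{\mathrm{vol}\,E_0}{\kappa_n\rho^n}=3n^2\ln\frac{f_0h_0}{\rho^2}.$$
*If $P$ is nonempty, Algorithm 2.1 returns a point of $P$ after at most $K$ steps. Hence, if it reports that $P$ is empty whenever a further step would take the count above $K$, it solves the feasibility problem in at most $\max\{K,0\}$ steps.* □

If $f_0\le0$, the algorithm stops without taking a step. The cutoff for empty $P$ is implicit in [6], and it is the reason that $\rho$ must be known.

The bound for integer data follows quickly. Let $L:=1+\sum(1+\log_2(|\alpha|+1))$, where $\alpha$ runs over the entries of $A$, $l$ and $u$. For this consequence only, we use the standard perturbation lemma (see Gács and Lovász [3]): relaxing every bound in (1) by $\epsilon=2^{-2L}$ does not change whether the system is feasible.

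Since $\|a_i\|\le2^L$, the relaxed system, if feasible, has a ball of radius $\rho=2^{-3L}$ in its solution set. Start it with all weights equal to one. Then $h_0\le1$, because $\det AA^T$ is a positive integer. Minimizing each summand of (2) separately gives
$$f_0\le\sum_i\left(\frac{u_i-l_i}2+\epsilon\right)^2\le2^{2L}.$$
So $3n^2\ln2^{8L}<17n^2L$ steps decide feasibility, compared with the bound $24n^5(m+1)L$ in [6]. This counts steps in exact arithmetic, not bit operations.

## 4 Variant Algorithms

The fixed step length can be replaced by a line search.

**Algorithm 4.1**

Proceed as in Algorithm 2.1, but choose $\theta\ge0$ at each step to minimize $v(\theta):=f^+(1+\theta)^{-1/n}$. □

By (4) and (6), $v(\theta)=f^+h^+/(fh)$ when $f^+>0$. In the canonical case this is therefore the line search of Algorithm 4.1 in [6]. A minimizer exists: $v$ is continuous, and evaluating (7) at $y=(p+\omega/2,0,\dots,0)^T$ gives $f^+\ge1-(p+\omega/2)^2+\theta\omega^2/4$, so $v(\theta)\to\infty$ as $\theta\to\infty$.

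To obtain a better constant we keep the square that the tangent discards. In (7), let $z:=\max\{y_1-p,0\}$. Then $y_1^2\ge z^2$. The product is at least $z(z-1)$, since it is nonnegative when $z=0$ and equals $z(z-\omega)$ otherwise. Thus
$$q^+\ \ge\ (1+\theta)z^2-\theta z-1\ \ge\ -1-\frac{\theta^2}{4(1+\theta)}.$$
With $1+\theta=\exp(2\tau)$, this says that $f^+\le\cosh^2\tau$. Comparison of power series gives $\cosh^2\tau\le\exp(\tau^2)$, so
$$v(\theta)\le\exp\left(\tau^2-\frac{2\tau}n\right).$$
At $\tau=1/n$ the right side is $\exp(-1/n^2)$, and the line search does at least as well. By (6), the volume ratio is $v(\theta)^{n/2}$ whenever $f^+>0$. Counting steps as in Section 3, we arrive at the following.

**Theorem 4.1** *Each step of Algorithm 4.1, canonical or not, either makes $f^+\le0$, so that the algorithm stops, or satisfies*
$$\mathrm{vol}\,E^+\le\exp\left(-\frac1{2n}\right)\mathrm{vol}\,E.$$
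*Under the hypotheses of Theorem 3.2, its conclusions hold for Algorithm 4.1 with $K/3$ in place of $K$. Both statements also hold for the fixed choice $\theta=\exp(2/n)-1$.* □

This implies the factor $\exp(-\frac1{2(n+1)})$ announced in the abstract of the report [6], without appeal to minimum-volume ellipsoids. The constant $\exp(-\frac1{2n})$ itself is classical for central cuts [4, Chapter 3], and the function $1+\theta^2/(4(1+\theta))$ appears for such cuts in [7, Lemma 3.4].
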